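# Constrained Bayesian Optimization before the First Success: Logarithmic Memory and Exponential Search Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a partially observable constrained problem, an infeasible evaluation reports only that it failed. The CBOB method of Wang and Li absorbs such reports into a Gaussian process by expectation propagation (EP), and its convergence theorem starts from a feasible point. We ask how long it takes to find that point. We show that under the step likelihood, $N$ failures carry a total EP precision of only $O(\log N)$. For a Matérn-$\nu$ prior with $\nu\ge3/2$ on a $d$-dimensional ball, finding a feasible region of radius $r$ then takes $\exp(\Theta(r^{-(2\nu+d)}))$ evaluations in the worst case. For Matérn $5/2$ on an interval this is $\exp(\Theta(r^{-6}))$, whereas the same search with exact inference takes polynomially many. The upper bound holds on every convex domain, and on boxes we prove a lower bound exponential in the squared lengthscale. With a probit classifier fitted by EP, some ball is never evaluated at all.

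## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\qquad x\in\Omega\subset\mathbb R^d,$$

where $f$ and $g$ are expensive black boxes whose values are revealed only at feasible points. Wang and Li [1] call this a partially observable constrained optimization problem. Their constrained Bayesian optimization (CBO) method, CBOB, models $g$ by a heterogeneous-likelihood Gaussian process (HLGP). Each failure contributes a truncating likelihood, which EP replaces by a virtual Gaussian observation. Two features of this design motivate our work.

- First, the convergence theorem of [1] assumes a feasible first point and fully observed constraint values. It does not cover the opening phase, in which every evaluation has failed.
- Second, an HLGP still gives a known failure a positive probability of being feasible. This residual uncertainty is noted in [1, Section E.1], but its cost is not quantified.

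We therefore ask: **how many evaluations does the method need to find its first feasible point?** A grid meets every ball of radius $r$ after $O(r^{-d})$ evaluations, and one would hope for something comparable. We prove the following.

- The virtual observations made from $N$ failures have total precision $O(\log N)$, wherever the failures lie.
- On every convex domain, the search meets each ball of radius $r$ within $\exp(Cr^{-(2\nu+d)})$ evaluations. On Euclidean balls of every dimension, this is sharp up to the constant $C$.
- On a box with a lengthscale $\ell$ in one coordinate, a fixed fraction of the volume can be missed for $\exp(\ell^2)$ evaluations.
- With a probit Gaussian process classifier (GPC) fitted by EP, the search is not even dense.

## 2. Related Works

### 2.1 Constrained Bayesian Optimization

Gelbart et al. [3] proposed maximizing the probability of feasibility (POF) until a feasible point appears. They argued informally that repeated failures lower the POF and move the search elsewhere. Marco et al. [2] combined this rule with a step likelihood, EP and a zero-mean Matérn $5/2$ prior.

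Existing guarantees concern other settings. The polynomial rates of Wang et al. [4] for constrained expected improvement assume a feasible incumbent and observed constraint values. Bachoc et al. [5] proved consistency under failures by conditioning exactly on signs. Iwazaki et al. [6] obtained regret bounds for a different, failure-aware algorithm. We know of no published upper or lower bound on the search time when the POF comes from EP.

### 2.2 Approximate Inference for Constraints

EP is due to Minka [7]. It is asymptotically exact in regular finite-dimensional models [9]. Closest to our mechanism, Cunningham et al. [8] showed by examples that redundant truncation factors distort its estimates. Here the search creates the redundancy itself. Phan et al. [10] showed that small inference errors can ruin Thompson sampling, using specially constructed approximations.

### 2.3 Exploration and Optimal Design

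Our analysis borrows from optimal design, where sampling at the largest variance leads to a design whose variance is constant on its support [11, 12]. The attraction of Gaussian process acquisition rules to the boundary is studied in [13]. Our concern is the layer just inside the boundary, which we prove stays empty.

Minimum-energy measures are connected to greedy design in [14], and they can have finite support for analytic kernels [15]. We detect boundary effects by differentiating along dilations, an idea that goes back to Pohozaev [16].

## 3. Preliminaries of CBO

Let $\Omega$ be compact and convex, with nonempty interior. The prior of $g$ has mean zero and Matérn covariance $k(x-y)$, where

$$k(0)=1,\qquad \hat k(\omega)\propto(1+|\omega|^2)^{-p},\qquad p=\nu+d/2,\qquad \nu\ge 3/2 .$$

Hyperparameters are fixed, and lengthscales are absorbed into $\Omega$. The kernel is positive and $C^2$, with $x\cdot\nabla k(x)<0$ for $x\neq0$. Its reproducing kernel Hilbert space $H$ is the Sobolev space $H^p(\mathbb R^d)$, with norm $\|\cdot\|$. We write $k_x=k(\cdot-x)$.

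Constants $c,C>0$ may change between lines. They depend only on $k$, $\Omega$, the likelihood and the size $N_0$ of the initial design.

### 3.1 Surrogate Model

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Each failure $x_i$, repeated or not, contributes the likelihood $\Phi(g(x_i)/\alpha)$. We consider two models.

- **HLGP ($\alpha=0$).** The likelihood is the step $\mathbf 1\{g(x_i)>0\}$. It is used exactly in [2], and [1] approximates it by taking $\alpha=10^{-6}$.
- **GPC ($\alpha>0$).** This is the probit classifier.

EP replaces the $i$-th likelihood by a site $\exp(-\tau_ig(x_i)^2/2+b_ig(x_i))$. The result is a Gaussian process $q$ with mean $\mu$ and standard deviation $\sigma$. We abbreviate $\mu(x_i)$ to $\mu_i$, and similarly for other functions.

Removing site $i$ leaves a cavity law $\mathcal N(\bar\mu_i,v_i)$ for $g(x_i)$. We call $q$ a *fixed point* if, for every $i$, this law reweighted by the likelihood has mean $\mu_i$ and variance $\sigma_i^2$. Fixed points exist by Lemma 2.

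Put $\lambda=\phi/\Phi$, $V_i=\alpha^2+v_i$, $\zeta_i=\bar\mu_i/\sqrt{V_i}$, and

$$a_i=\lambda(\zeta_i)/\sqrt{V_i}>0,\qquad w_i=\lambda(\zeta_i)\big(\zeta_i+\lambda(\zeta_i)\big)\in(0,1).$$

The moment equations [17, Section 3.6] are

$$\mu_i=\bar\mu_i+v_ia_i,\qquad \sigma_i^2=v_i-v_i^2w_i/V_i,\qquad \tau_i=\sigma_i^{-2}-v_i^{-1}>0.\tag{1}$$

Since $a_i=b_i-\tau_i\mu_i$, the regression formulas give

$$\mu=\sum_i a_ik_{x_i},\qquad \sigma^2(x)=\langle k_x,\Sigma k_x\rangle,\qquad \Sigma=(I+T)^{-1},\qquad T=\sum_i\tau_i\,k_{x_i}\otimes k_{x_i}.\tag{2}$$

In particular, for every $e\in H$,

$$\langle e,\Sigma e\rangle=\sup_{u\ne0}\frac{\langle e,u\rangle^2}{\|u\|^2+\sum_i\tau_iu(x_i)^2}.\tag{3}$$

### 3.2 Infill Criterion

The POF is $\Phi(-z)$, where $z=\mu/\sqrt{\alpha^2+\sigma^2}>0$. Starting from arbitrary points $x_1,\dots,x_{N_0}$, the search chooses

$$x_{N+1}\in\arg\min_{x\in\Omega}z_N(x),\tag{4}$$

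where $z_N$ comes from a fixed point $q_N$ for failures at $x_1,\dots,x_N$. Our results hold for every choice of fixed points and minimizers.

For $\alpha=0$, rule (4) is also what the acquisition function EICB of [1] prescribes. With no objective value observed, the expected improvement under a stationary prior is constant, whatever finite incumbent is used. The remaining factor is $[1+\Phi(\beta-z)-\Phi(-\beta-z)]\Phi(-z)$, which decreases in $z>0$ for every exploration parameter $\beta\ge0$.

Until its first success, a run follows the sequence (4), which does not depend on $g$. Define

$$N^*(g)=\inf\{N:g(x_N)\le0\},$$

and let $r_N$ be the radius of the largest open ball in $\Omega$ that contains none of $x_1,\dots,x_N$.

## 4. Main Results

### 4.1 Search Time of the HLGP

The source of the slowdown is that EP retains very little from its failures.

**Theorem 1.** *Let $\alpha=0$. Every fixed point for any $N\ge3$ failures in $\Omega$ satisfies $\sum_i\tau_i\le C\log N$.*

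All the virtual observations together thus have the precision of $O(\log N)$ measurements with unit noise. This sets the resolution of the search.

**Theorem 2.** *Let $\alpha=0$ and $h_N=(\log N)^{-1/(2\nu+d)}$. For all $N\ge3$:*

1. *$r_N\le Ch_N$;*
2. *if $\Omega$ is a Euclidean ball, then $r_N\ge ch_N$.*

*Hence, on a ball, the largest value of $N^*(g)$ among constraints whose feasible set contains a ball of radius $r$ is $\exp(\Theta(r^{-(2\nu+d)}))$ as $r\to0$.*

The lower bound is attained by a convex quadratic $g(x)=|x-y|^2-r^2$. After a bounded number of steps, the search may evaluate on $\partial\Omega$, but not in the open shell of width $ch_N$ next to it.

In dimension one, balls are boxes. For boxes in every dimension we prove a lower bound in terms of the lengthscale. A unit side with lengthscale $\ell$ becomes a side of length $1/\ell$ in our normalization.

**Theorem 3.** *Let $\alpha=0$, $\nu>2$, $\ell\ge1$ and $\Omega=\Omega_0\times[0,1/\ell]$, where $\Omega_0$ is a fixed box. There is an $N_1$, independent of $\ell$, such that the last coordinate of $x_{N+1}$ is $0$ or $1/\ell$ whenever $N_1\le N\le\exp(\ell^2)$. In particular, a closed slab holding a fraction $1/(2N_1+2)$ of the volume contains none of the first $\lfloor\exp(\ell^2)\rfloor$ evaluations.*

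### 4.2 Comparison with GPC and Exact Inference

Wang and Li prefer the HLGP to the GPC because it uses the values seen at feasible points. The two searches already differ before any such value exists.

**Theorem 4.** *For every $\alpha>0$, some ball in $\Omega$ contains no point of the sequence (4). The same holds for the squared exponential kernel.*

These effects persist when the prior is correct, and exact inference removes them.

**Corollary 1.** *Let $\nu>2$, and let $g$ be drawn from the prior.*

1. *If the POF is computed by exact conditioning on $g(x_1),\dots,g(x_N)>0$, then $r_N\le CN^{-1/(d+2)}$.*
2. *For the HLGP on a ball, $\mathbb P(N<N^*<\infty)\ge c(\log N)^{-(d+2)/(2\nu+d)}$. In particular, $\mathbb E[\log N^*\mid N^*<\infty]=\infty$.*
3. *For the GPC, $\mathbb P(\min_\Omega g<0,\ N^*=\infty)>0$.*

The first statement is only a benchmark, and we have not optimized its exponent.

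### 4.3 Summary

For the Matérn $5/2$ kernel on a ball, the worst-case cost of finding a feasible ball of small radius $r$ is as follows.

| Constraint model | Evaluations |
|---|---|
| Step likelihood, exact inference | polynomial in $1/r$ |
| Step likelihood, EP (HLGP) | $\exp(\Theta(r^{-(d+5)}))$ |
| Probit likelihood, EP (GPC) | infinite |

## 5. Concluding Remarks

The uncertainty that an HLGP keeps at known failures has an exponential cost. The search still finds every feasible set with nonempty interior, but it can be far slower than a grid. The exploration function proposed in [1] does not change this, since it leaves rule (4) intact. Section D discusses the scope of these conclusions.

# Supplementary document: Technical Appendices

Section A studies EP fixed points and proves Theorem 1. Section B proves Theorems 2 and 3, and Section C proves Theorem 4 and Corollary 1. Throughout, $L=\log N$, $h=L^{-1/(2\nu+d)}$ and $\gamma=2/5$. All $o(\cdot)$ terms refer to $N\to\infty$. In Sections A and B they are uniform over the fixed points considered.

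## Section A. Analysis of EP fixed points

### A.1 Two preparatory lemmas

The first lemma is a standard piece of Sobolev approximation.

**Lemma 1.** *Let $0<\rho\le1$.*

*(a) If a set is covered by $n$ balls of radius $\rho$, there is an orthogonal projection $\Pi$ of rank at most $Cn$ with $\|(I-\Pi)k_x\|\le C\rho^\nu$ on that set.*

*(b) If $\|u\|\le1$ and $|u|\le C\rho^\nu$ on $\Omega$, then for $x,y\in\Omega$,*

$$|\nabla u(x)|\le C'\rho^{\nu-1},\qquad |\nabla u(x)-\nabla u(y)|\le C'\rho^{\nu-1}(|x-y|/\rho)^\gamma .$$

*Proof.* Let $\|u\|\le1$. By Cauchy–Schwarz,

$$\int_{|\omega|>1/\rho}|\omega|^s|\hat u|\le C\rho^{\nu-s}\quad(0\le s<\nu),\qquad \int_{|\omega|\le1/\rho}|\omega|^s|\hat u|\le C\rho^{\nu-s}\quad(s>\nu).$$

Use the first bound with $s=0,1,1+\gamma$. Apply Taylor's theorem to the low frequencies, using the second bound with $s=\lfloor\nu\rfloor+1$. For each $y$, the function $t\mapsto\rho^{-\nu}u(y+\rho t)$ is then within $C$ of a polynomial $Q$ of degree at most $\lfloor\nu\rfloor$, in the $C^{1,\gamma}$ norm of the unit ball.

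For (a), place in each ball a scaled copy of a fixed finite set that determines such polynomials. Let $\Pi$ project onto the span of the corresponding $k_x$. A unit vector $u$ orthogonal to this span vanishes on these sets. Hence $Q$ has bounded coefficients, and $|u|\le C\rho^\nu$ on the balls.

For (b), convexity implies that $\Omega\cap B(y,\rho)$ contains a ball of radius $c\rho$. So $Q$ again has bounded coefficients, which gives both bounds for $|x-y|\le\rho$. For larger distances, the first bound implies the second. ∎

**Lemma 2.** *For $\alpha=0$, every fixed point satisfies*

$$z_i>1,\qquad w_i=\tau_i\sigma_i^2=a_i\mu_i=W(z_i),\tag{A.1}$$

*where $W$ is a continuous function on $(1,\infty)$ with $W(z)\asymp ze^{-z^2/2}$. Fixed points exist for every $\alpha\ge0$.*

*Proof.* For $\alpha=0$, equation (1) reads $\mu_i=\sqrt{v_i}(\zeta_i+\lambda(\zeta_i))$ and $\sigma_i^2=v_i(1-w_i)$. This gives $w_i=\tau_i\sigma_i^2=a_i\mu_i$. It also shows that $z_i$ is the ratio of mean to standard deviation of $\mathcal N(\zeta_i,1)$ truncated to $(0,\infty)$.

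The map $\zeta\mapsto z$ is continuous. It is injective because truncated normal laws form an exponential family that is closed under scaling and determined by the first two moments. As $\zeta\to-\infty$, the rescaled law becomes exponential, so $z\to1$ and $w\to1$. As $\zeta\to\infty$, we have $w\sim\zeta\phi(\zeta)$ and $z^2-\zeta^2\to0$. The map is therefore a homeomorphism onto $(1,\infty)$, and the claims about $W$ follow.

For existence we minimize a form of the EP energy [7]. Set $W=1$ on $(0,1]$ and $\Psi(z)=\int_z^\infty W(t)\,dt/t$. On the span of the $k_{x_i}$, minimize

$$\tfrac12\big(\|\mu\|^2+\operatorname{tr}\Sigma-\log\det\Sigma\big)+\sum_i\Psi(\mu_i/\sigma_i)$$

over $\Sigma\succ0$ and $\mu$ with all $\mu_i>0$. The sublevel sets are compact. At a minimizer, (2) holds with $a_i=W(z_i)/\mu_i$ and $\tau_i=W(z_i)/\sigma_i^2$.

Equation (2) forces $\tau_i\sigma_i^2<1$, so $z_i>1$. Let $\zeta_i$ correspond to $z_i$. The cavity variance is $v_i=\sigma_i^2/(1-W(z_i))$, and the cavity mean is $\mu_i-v_ia_i=\sqrt{v_i}\,\zeta_i$. Thus (1) holds.

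For $\alpha>0$, apply this construction to the variables $g(x_i)+\alpha\epsilon_i$, with independent standard normal $\epsilon_i$, and integrate the $\epsilon_i$ out. ∎

### A.2 Logarithmic memory

From here to the end of Section B, $\alpha=0$. Write

$$A=\sum_ia_i,\qquad P=\sum_i\tau_i,\qquad D=\sum_iw_i=\operatorname{tr}(T\Sigma)=\operatorname{tr}(I-\Sigma).$$

Call a site *active* if $z_i^2\le2L+20\log L$, and *idle* otherwise. The next lemma contains Theorem 1.

**Lemma 3.** *Let $N\ge3$. Every fixed point with between $1$ and $N$ sites satisfies*

$$P\le CL,\qquad c\le A^2\asymp D\le Ch^{-d},\qquad\sum_{\rm idle}w_iz_i^2\le CL^{-8}.$$

*On $\Omega$ it satisfies $\mu\asymp A$, $\ |\nabla\mu|+|\nabla^2\mu|\le CA$ and $|\nabla\log z|\le C\sqrt L$.*

*Proof.* Let $\kappa=\min_{x,y\in\Omega}k(x-y)>0$. The $a_i$ are positive, so (2) gives $\kappa A\le\mu\le A$ and the bounds on the derivatives of $\mu$. Hence $D=\sum a_i\mu_i\asymp A^2$. The bound for idle sites follows from $w_iz_i^2\le Cz_i^3e^{-z_i^2/2}$.

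By (A.1),

$$P=\sum_i\frac{a_i}{\mu_i}z_i^2=\sum_i\frac{w_iz_i^2}{\mu_i^2},\qquad\sum_i\frac{a_i}{\mu_i}\le\frac1\kappa .\tag{A.2}$$

Also $\sigma^2\ge1/(1+P)$, because $\|T\|\le P$. Thus $Z=\max_i z_i>1$ satisfies $Z^2\le A^2(1+Z^2/\kappa)$, which gives $A\ge c$. Splitting (A.2) into active and idle sites now gives $P\le CL$. Since $|\sigma(x)-\sigma(y)|\le\|k_x-k_y\|\le C|x-y|$ and $\sigma\ge cL^{-1/2}$, the bound on $\nabla\log z$ follows.

To bound $D$ we use a projection argument as in [18]. Let $S$ be a set of sites and $T_S$ its part of $T$. We have $\Sigma\preceq(I+T_S)^{-1}$, and $T_S(I+T_S)^{-1}$ is dominated by both $I$ and $T_S$. So for every orthogonal projection $\Pi$,

$$\sum_{i\in S}w_i=\operatorname{tr}(T_S\Sigma)\le\operatorname{rank}\Pi+\sum_{i\in S}\tau_i\|(I-\Pi)k_{x_i}\|^2.\tag{A.3}$$

Taking all sites, and $\rho=h$ in Lemma 1(a), gives $D\le Ch^{-d}+CLh^{2\nu}\le Ch^{-d}$. ∎

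### A.3 Level fixed points and their stability

**Lemma 4.** *There is a constant $C_1$ such that, for all large $N$, some $m\in[N/2,N)$ has*

$$\min_\Omega z_m^2\ge2L-C_1\log L.\tag{A.4}$$

*Proof.* Partition $\Omega$ into at most $CL^{2d}$ cells of diameter at most $L^{-2}$. Some cell contains at least $cNL^{-2d}+1$ of the points $x_j$ with $N/2+1\le j\le N$. Let $x_{m+1}$ be the last of them.

In $q_m$, the $w_i$ of the earlier ones sum to at most $D\le CL$. One of them therefore has $w_i\le CL^{2d+1}/N$, and so $z_m(x_i)^2\ge2L-C\log L$. By Lemma 3, $z_m(x_{m+1})\ge z_m(x_i)\exp(-CL^{-3/2})$. The claim follows because $x_{m+1}$ minimizes $z_m$. ∎

Call a fixed point *level* if it has at most $N$ sites and its function $z$ satisfies (A.4). For large $N$, a level fixed point has

$$\sigma=\mu/z\le A/\sqrt L\le Ch^\nu\quad\text{on }\Omega.\tag{A.5}$$

**Lemma 5.** *Let $q$ be level. Let $q'$ be either level, or a fixed point with at most $N$ sites whose list of points extends that of $q$. Put $M=(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^{1/2}$. Then*

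$$\|M-I\|_{\rm op}+\|\mu-\mu'\|=o(1).$$

*Proof.* We work on the span of the kernel functions at the points of $q$ and $q'$. On its orthogonal complement, $M=I$. Note that $\sigma'(x)=\|M\Sigma^{1/2}k_x\|$.

Let $\Gamma=\Sigma^{1/2}M\Sigma^{1/2}$, the geometric mean of $\Sigma$ and $\Sigma'$. From $2M\preceq I+M^2$ we get $2\Gamma\preceq\Sigma+\Sigma'$. By Cauchy–Schwarz, $\langle k_x,\Gamma k_x\rangle\le\sigma(x)\sigma'(x)$. Therefore

$$\begin{aligned}\operatorname{tr}(M+M^{-1}-2I)&=\operatorname{tr}\big[(I+T)(\Gamma-\Sigma)\big]+\operatorname{tr}\big[(I+T')(\Gamma-\Sigma')\big]\\&\le\sum_iw_i\Big(\frac{\sigma'}{\sigma}-1\Big)(x_i)+\sum_jw'_j\Big(\frac{\sigma}{\sigma'}-1\Big)(x'_j).\end{aligned}$$

With $t=\mu'/\mu$, equations (2) and (A.1) give

$$\|\mu-\mu'\|^2=\sum_iw_i\big(1-t(x_i)\big)+\sum_jw_j'\big(1-1/t(x'_j)\big).$$

Adding the two displays, we obtain

$$\operatorname{tr}(M+M^{-1}-2I)+\|\mu-\mu'\|^2\le\sum_iw_i\Big[t\Big(\frac z{z'}-1\Big)\Big](x_i)+\sum_jw'_j\Big[\frac1t\Big(\frac{z'}z-1\Big)\Big](x_j').\tag{A.6}$$

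Call a term *tame* if the denominator of its ratio $z/z'$ or $z'/z$ has square at least $2L-C\log L$. Lemma 3 gives $t^{\pm1}\le C\sqrt L$. It also gives $\sum_iw_it(x_i)=\sum_ia_i\mu'(x_i)\le AA'\le Ch^{-d}$, and likewise for the second sum. So the positive parts of the tame terms at active sites total at most

$$Ch^{-d}\,\frac{\log L}{L}=Ch^{2\nu}\log L=o(1).$$

Those at idle sites total at most $CL^{-7}$.

If $q'$ is level, all terms are tame. Otherwise $q'$ extends $q$. Then every term of the second sum is tame, and so is every term of the first with $z'\ge z$. At a common site with $z'<z$, the two terms add up to

$$(z-z')\Big(\frac{tW(z)}{z'}-\frac{W(z')}{tz}\Big).$$

If this is not positive, discard both terms. If it is positive, then $z'W(z')<t^2zW(z)$. Since $q$ is level, this gives

$$e^{-z'^2/2}\le CLz^2e^{-z^2/2}\le L^C/N,$$

so both terms are tame. The left side of (A.6) is thus $o(1)$. Each eigenvalue $s$ of $M$ contributes $(s-1)^2/s$ to it, which proves the lemma. ∎

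## Section B. Search time of the HLGP

### B.1 Proof of Theorem 2

We may assume that $N$ is large, since bounded $N$ only affects the constants. Let $q=q_m$ be the level fixed point from Lemma 4.

For the first statement, suppose that $B(y,r)\subset\Omega$ contains none of $x_1,\dots,x_N$. A rescaled smooth bump $u$ supported in this ball has $u(y)=1$ and $\|u\|\le Cr^{-\nu}$. Then (3) gives $\sigma(y)\ge cr^\nu$, and (A.5) gives $r\le Ch$.

For the second statement, let $\Omega=\{|x|\le R\}$ and put

$$\psi=\frac{2L}{z^2}=\frac{2L\sigma^2}{\mu^2}.$$

For a suitable $\eta=C\log L/L$,

$$\psi\le1+\eta\ \text{ on }\Omega,\qquad\psi\ge1-\eta\ \text{ at active sites}.\tag{B.1}$$

We show that $\psi$ increases steeply towards $\partial\Omega$, and then transfer this to $q_N$.

**Step 1. The function $\psi$ is regular at scale $h$.** We first show that $D\ge ch^{-d}$. Let $\Lambda=\int_\Omega k_x\otimes k_x\,dx$, with decreasing eigenvalues $\Lambda_j$ and orthonormal eigenvectors $e_j$.

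On the span of $j$ disjoint bumps of radius $cj^{-1/d}$ in $\Omega$, we have $\|u\|^2\le Cj^{2p/d}\int_\Omega u^2$. This is immediate for integer Sobolev orders and follows for $p$ by interpolation. The min-max principle gives $\Lambda_j\ge cj^{-2p/d}$. With $n=\lceil2D\rceil$, equation (A.5) yields

$$\frac{CD}{L}\ge\int_\Omega\sigma^2=\operatorname{tr}(\Lambda\Sigma)\ge\Lambda_n\sum_{j\le n}\langle e_j,\Sigma e_j\rangle\ge\Lambda_n(n-D)\ge cD^{-2\nu/d}.$$

Hence $A^2\asymp D\asymp h^{-d}$ and $L/A^2\asymp h^{-2\nu}$.

Let $G(x)=\Sigma^{1/2}k_x$, so that $\sigma=\|G\|$. For a unit vector $e$, the function $\langle e,G(\cdot)\rangle=\Sigma^{1/2}e$ has norm at most $1$ and is $O(h^\nu)$ on $\Omega$. Lemma 1(b) gives

$$\|G\|\le Ch^\nu,\qquad\|\nabla G\|\le Ch^{\nu-1},\qquad\|\nabla G(x)-\nabla G(y)\|\le Ch^{\nu-1}(|x-y|/h)^\gamma.\tag{B.2}$$

Since $(A/\mu)^2$ is bounded in $C^2(\Omega)$, it follows that

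$$|\nabla\psi|\le C/h,\qquad|\nabla\psi(x)-\nabla\psi(y)|\le(C/h)(|x-y|/h)^\gamma.\tag{B.3}$$

**Step 2. On average over the sites, $\psi$ increases outwards.** Let $K$ be the Gram matrix of the sites and $F=(K+\operatorname{diag}(\tau_i^{-1}))^{-1}$. Then

$$I-\Sigma=\sum_{i,j}F_{ij}\,k_{x_i}\otimes k_{x_j},\qquad\tau_i\Sigma k_{x_i}=\sum_jF_{ij}k_{x_j}.$$

Because $F$ is symmetric and $\nabla k$ is odd,

$$\sum_i\tau_i\,x_i\cdot\nabla\sigma^2(x_i)=\sum_{i,j}F_{ij}\,(x_i-x_j)\cdot\nabla k(x_i-x_j).$$

The Fourier transform of $x\cdot\nabla k$ is $\big(2\nu-2p(1+|\omega|^2)^{-1}\big)\hat k$. Let $J$ be the Fourier multiplier $(1+|\omega|^2)^{-1}$ on $H$. The last sum then equals

$$2\nu D-2p\operatorname{tr}[(I-\Sigma)J].$$

Let $\Pi_\Omega$ project onto the closed span of $\{k_x:x\in\Omega\}$, and let $\theta$ be a smooth cutoff equal to $1$ on $\Omega$. Then $\Pi_\Omega Ju=\Pi_\Omega(\theta Ju)$, so $\Pi_\Omega J\Pi_\Omega$ is compact by Rellich's theorem. Since $0\preceq I-\Sigma\preceq\Pi_\Omega$, we get $\operatorname{tr}[(I-\Sigma)J]\le\varepsilon D+C_\varepsilon$ for every $\varepsilon>0$. As $D\to\infty$, this trace is $o(D)$.

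For the mean, the same symmetrization gives

$$2\sum_ia_i\,x_i\cdot\nabla\mu(x_i)=\sum_{i,j}a_ia_j(x_i-x_j)\cdot\nabla k(x_i-x_j)\le0.$$

Using $w_i=\tau_i\sigma_i^2=a_i\mu_i$, we conclude that

$$\sum_iw_i\,x_i\cdot\nabla\log\psi(x_i)\ge(2\nu-o(1))D.\tag{B.4}$$

**Step 3. The increase comes from the boundary.** Idle sites contribute $o(1)$ to (B.4), by Lemma 3. Put $\delta=h\eta^{1/(1+\gamma)}=o(h)$.

Suppose an active site is at distance at least $\delta$ from $\partial\Omega$. Moving from it by $\delta$ along the gradient, and using (B.1) and (B.3), gives $\delta|\nabla\psi(x_i)|\le2\eta+C(\delta/h)^{1+\gamma}$. Hence

$$|\nabla\psi(x_i)|\le C\eta^{2/7}/h=o(1),$$

because $1/h\le L^{1/4}$ and $2/7>1/4$. These sites contribute $o(D)$. The set $S$ of active sites within $\delta$ of $\partial\Omega$ therefore contributes at least $\nu D$.

We next bound $w(S)=\sum_{i\in S}w_i$. Active sites have $\tau_i=w_iz_i^2/\mu_i^2\le Ch^{-2\nu}w_i$. For fixed $\varepsilon$ and large $N$, the points of $S$ are covered by $C(\varepsilon h)^{1-d}$ balls of radius $\varepsilon h$. By (A.3) and Lemma 1(a),

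$$w(S)\le C(\varepsilon h)^{1-d}+C\varepsilon^{2\nu}w(S).$$

Choosing $\varepsilon$ small gives $w(S)\le Ch^{1-d}\le ChD$. So some point $y$ of $S$ has $y\cdot\nabla\log\psi(y)\ge c/h$. By (B.1),

$$y\cdot\nabla\psi(y)\ge c_0/h,\qquad R-\delta\le|y|\le R.\tag{B.5}$$

**Step 4. The increase holds on a whole shell at time $N$.** Let $q'$ be as in Lemma 5, and put $\psi'=2L/z'^2=2L\|MG\|^2/\mu'^2$. By that lemma and (B.2),

$$\sigma'^2-\sigma^2=o(h^{2\nu}),\qquad\nabla(\sigma'^2-\sigma^2)=2\langle(M^2-I)G,\nabla G\rangle=o(h^{2\nu-1}).$$

Also $\mu'-\mu=o(1)$ in $C^1(\Omega)$. Therefore

$$\sup_\Omega|\nabla\psi'-\nabla\psi|=o(1/h).\tag{B.6}$$

For an orthogonal matrix $O$, moving each site of $q$ to $O^{-1}x_i$ produces a level fixed point with $\psi'(x)=\psi(Ox)$. Equations (B.5) and (B.6) then give $x\cdot\nabla\psi(x)\ge3c_0/(4h)$ on the whole sphere $|x|=|y|$. By (B.3), there is a constant $c_1>0$ with

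$$x\cdot\nabla\psi(x)\ge c_0/(2h)\qquad\text{for }R-c_1h\le|x|\le R.$$

Now take $q'=q_N$ in (B.6). The function $2L/z_N^2$ has a positive radial derivative throughout this shell. Its maximizer $x_{N+1}$ therefore lies outside $\{R-c_1h_N<|x|<R\}$.

**Step 5. An empty ball remains.** Step 4 holds for all $N$ beyond some constant $N_1$, and the shells are nested. So only the first $N_1$ of the points $x_1,\dots,x_N$ can lie in $\{R-c_1h_N<|x|<R\}$. Divide this set into $N_1+1$ concentric open shells of equal width. One of them is empty, and thus $r_N\ge c_1h_N/(2N_1+2)$.

The statement about $N^*$ follows by inverting the two bounds on $r_N$. ∎

### B.2 Proof of Theorem 3

The estimates in Lemmas 3–5 depend on $\Omega$ only through an upper bound on its diameter. They are therefore uniform in $\ell$. By (A.5) and Lemma 5, $\sigma_N\le\|M\|_{\rm op}\,\sigma_m\le Ch^\nu$ on $\Omega$ for large $N$.

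We now work with $q_N$. Let $\partial$ denote the derivative in the last coordinate, and let $G(x)=\Sigma^{1/2}k_x$. Since $\nu>2$, the map $G$ is $C^2$ and $\|\partial^2G\|\le C$.

Fix $u\in H$ that equals the last coordinate near $\Omega_0\times[0,1]$. On $\Omega$ we have $\partial u=1$ and $|u|\le1/\ell$. If $L\le\ell^2$, then (3) and Theorem 1 give

$$\|\partial G\|^2\ge\big(\|u\|^2+P/\ell^2\big)^{-1}\ge c.$$

Suppose that $\sigma/\mu$ is maximized at a point whose last coordinate is in $(0,1/\ell)$. There $\partial\log\sigma=\partial\log\mu=O(1)$ and $\partial^2\log\sigma\le\partial^2\log\mu\le C$. Hence

$$\|\partial G\|^2+\langle G,\partial^2G\rangle=\tfrac12\partial^2\sigma^2=\sigma^2\big[\partial^2\log\sigma+2(\partial\log\sigma)^2\big]\le C\sigma^2.$$

This gives $c\le C\sigma\le Ch^\nu$, which is false once $N$ reaches a constant $N_1$.

The last coordinates of the first $N_1$ points leave a gap of relative length at least $1/(N_1+1)$. The middle half of that gap defines the slab. ∎

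## Section C. GPC and exact inference

### C.1 Proof of Theorem 4

We use only that $k$ is positive and $C^2$, that $\hat k>0$, and that $x\cdot\nabla k(x)<0$ for $x\ne0$. As before, $\kappa A\le\mu\le A$. Since $\alpha>0$, both $\sigma_N$ and $\log z_N$ are Lipschitz uniformly in $N$.

**Step 1. The size of the site weights.** We have $\alpha^2\le V_i\le1+\alpha^2$ and $\zeta_i\le A/\alpha$. Thus $A\ge cN\lambda(A/\alpha)$, which forces $A\to\infty$. Since $\zeta_i+\lambda(\zeta_i)\ge\mu_i/\sqrt{V_i}\ge cA$, all the $\zeta_i$ tend to infinity uniformly. For large $N$, equation (1) then gives, uniformly in $i$,

$$\log(1/a_i)=(\tfrac12+o(1))z_i^2,\qquad\tau_i\ge w_i/V_i\ge a_i .\tag{C.1}$$

This has two consequences.

(i) For fixed $\varepsilon>0$, the sites with $z_i^2\ge2(1+\varepsilon)L$ have total weight $\sum a_i=o(1)$. Hence $\min_\Omega z_N^2\le(2+o(1))L$ and $A\le C\sqrt L$.

(ii) Every family of $N^{1-o(1)}$ sites contains one with $a_i\le N^{-1+o(1)}$, and so with $z_i^2\ge(2-o(1))L$.

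Repeat the pigeonhole argument of Lemma 4, using (ii) and cells of diameter $1/L$. It gives times $m(N)\in[N/2,N)$ with

$$\min_\Omega z_{m(N)}^2\ge(2-o(1))L.\tag{C.2}$$

**Step 2. The normalized weights converge.** For a measure $\xi$ on $\Omega$, write $U^\xi(x)=\int k(x-y)\,\xi(dy)$. Define

$$\xi_N=\frac{1}{\alpha\sqrt{2L}}\sum_ia_i\delta_{x_i},\qquad\text{so that}\qquad\frac{z_N^2}{2L}=\frac{(U^{\xi_N})^2}{1+\sigma_N^2/\alpha^2}.\tag{C.3}$$

These measures have bounded mass. Suppose $\xi_N\to\xi$ weakly along a subsequence, so that the potentials converge uniformly. We claim that along this subsequence,

$$\sigma_N(y)\to0\quad\text{and}\quad U^\xi(y)\le1\qquad\text{for }y\in\operatorname{supp}\xi.\tag{C.4}$$

Indeed, the sites in $B(y,\varepsilon)$ have total weight at least $c_\varepsilon\sqrt L$. By (C.1), their total precision tends to infinity. Any $u$ with $\|u\|^2+\sum\tau_iu(x_i)^2\le1$ is $C$-Lipschitz and is $o(1)$ at one of these sites. So (3) gives $\limsup\sigma_N(y)\le C\varepsilon$. By (i), one of these sites also has $z_i^2\le2(1+\varepsilon)L$. Using (C.3) and letting $\varepsilon\to0$ proves (C.4).

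We also use the identity

$$\iint k(x-y)\,(\xi-\xi')(dx)\,(\xi-\xi')(dy)=\int(U^\xi-U^{\xi'})\,d\xi+\int(U^{\xi'}-U^\xi)\,d\xi'.\tag{C.5}$$

Its left side is positive unless $\xi=\xi'$, because $\hat k>0$.

By (C.2)–(C.4), every limit of $\xi_{m(N)}$ has potential at least $1$ on $\Omega$ and equal to $1$ on its support. By (C.5), only one measure has these properties. Call it $\xi_*$ and its potential $U$. Up to scale, it is the minimum-energy measure of $k$ on $\Omega$.

Now let $\xi$ be any limit of $\xi_N$, and let $y\in\operatorname{supp}\xi_*$. At time $m(N)$, the ball $B(y,\varepsilon)$ has weight at least $c_\varepsilon\sqrt L$. Each site then has weight at most $N^{-1+o(1)}$, by (C.1) and (C.2). So the ball contains $N^{1-o(1)}$ sites.

These sites are still present at time $N$. Applying (ii) and letting $\varepsilon\to0$ gives $U^\xi(y)\ge1$. Together with (C.4), this makes both integrals on the right of (C.5) nonpositive for $\xi'=\xi_*$. Hence $\xi_N\to\xi_*$, and (C.4) holds along the full sequence.

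**Step 3. The limit leaves a hole.** Place the origin in the interior of $\Omega$. The measure $\xi_*$ is nonzero. It is not a point mass, since $U$ would then be below $1$ away from the atom. Therefore

$$\int x\cdot\nabla U\,d\xi_*=\frac12\iint(x-y)\cdot\nabla k(x-y)\,\xi_*(dx)\,\xi_*(dy)<0.$$

Choose $y\in\operatorname{supp}\xi_*$ with $y\cdot\nabla U(y)<0$. For small $t>0$, the interior point $y_t=(1-t)y$ has $U(y_t)\ge1+ct$ and $\sigma_N(y_t)\le Ct+o(1)$. By (C.3), for $t$ small enough,

$$\liminf_{N\to\infty}\frac{z_N(y_t)^2}{2L}\ge\frac{(1+ct)^2}{1+C^2t^2/\alpha^2}>1 .$$

Since $\log z_N$ is uniformly Lipschitz, there are $c'>0$ and a fixed ball around $y_t$ on which $z_N^2\ge2(1+c')L$ for all large $N$. By (i), rule (4) visits this ball only finitely often. A smaller ball inside it is never visited. ∎

### C.2 Proof of Corollary 1

We first show that for $y\in\Omega$ and $0<r\le\operatorname{diam}\Omega$,

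$$\mathbb P\big(g(y)<0,\ \ g>0\text{ on }\Omega\setminus B(y,r)\big)\ge cr^{d+2}.\tag{C.6}$$

Polynomials on $\Omega$ are restrictions of elements of $H$. So on $\Omega$ we can write

$$g(x)=Y_0+Y_1\cdot x+Y_2|x|^2+\tilde g(x),$$

where $(Y_0,Y_1,Y_2)$ is a nondegenerate Gaussian vector independent of $\tilde g$. The paths are $C^2$ because $\nu>2$. For a large constant $b$, the event $\{\|\tilde g\|_{C^2}\le b,\ b+1\le Y_2\le b+2\}$ has positive probability. On this event, $\nabla^2g\succeq2I$.

Given such $\tilde g$ and $Y_2$, the density of $(g(y),\nabla g(y))$ is bounded below on bounded sets, uniformly in $y$. So with probability at least $cr^{d+2}$ we also have $-r^2/4<g(y)<0$ and $|\nabla g(y)|\le r/2$. At distance $s\ge r$ from $y$, this gives $g\ge s^2-rs/2-r^2/4>0$, which proves (C.6).

For exact inference, apply (C.6) to an empty ball of radius $r_N$. For $N_0\le n<N$,

$$\mathbb P(N^*=n+1)=\max_{x\in\Omega}\mathbb P\big(g(x_1),\dots,g(x_n)>0,\ g(x)\le0\big)\ge cr_N^{d+2}.$$

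Summing over $n$ proves the first statement.

For the second, apply (C.6) to the empty ball from Theorem 2(2). On that event $N^*>N$, and $N^*<\infty$ by Theorem 2(1). The expectation diverges because $(d+2)/(2\nu+d)<1$. For the third, apply (C.6) to the ball from Theorem 4. ∎

## Section D. Further Discussions

### D.1 Limitations

Our results concern one constraint, a zero prior mean, fixed hyperparameters, and the phase before the first success. The constants are not explicit, so the theorems do not predict performance at a particular small budget.

We treat the HLGP with the exact step likelihood. We do not cover the variant that fits with a fixed $\alpha>0$ but ranks points by $\mu/\sigma$, which is how [1] approximates the step numerically.

The sharp lower bound in Theorem 2 uses rotational symmetry in Step 4. Whether it holds on a fixed box with a fixed lengthscale in dimension $d\ge2$ remains open.

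### D.2 Potential Impact

Corollary 1 shows that a polynomial guarantee proved under exact inference need not survive EP, even with the correct prior and likelihood. There is a simple safeguard: take every second evaluation from a sequence of nested grids until the first success. This restores the $O(r^{-d})$ worst-case bound and requires no change to the surrogate model.
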